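# Sharp Rates for Client Summarization in Vertical Federated Learning by Pruning with Head Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL) with multiple heads, the server learns one linear head per client. Xie et al. observed that the norm of a head tracks the importance of its client, and they summarized a federation by keeping the clients with the largest heads. We ask how much such a summary can lose compared with the best subset of clients, and we determine the answer up to constants. Take depth-$D$ homogeneous models trained with weight decay, and let $d_j$ bound the Kolmogorov widths of the normalized client outputs. Keeping the $m$ largest heads raises the objective by order $m^{2-D}d_0^2$ in the worst case, however redundant the clients are. Deleting the smallest head one at a time, with a server-side refit after each deletion, raises it by order $m^{-D}\sum_{j<m}d_j^2$. This is tight for every width sequence. For $d_j=(j+1)^{-\alpha}$, it matches the worst-case rate of the best subset if and only if $\alpha<1/2$. As a consequence, magnitude pruning with lasso refits attains the optimal approximation rate of shallow ReLU networks, with bounded weights, in every dimension at least four. For $D=2$ we also find the worst-case cost of every pruning schedule.

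## I. Introduction

In VFL, several clients hold different features of the same samples. Every client that the model uses must take part in every prediction, so it is valuable to reduce $M$ clients to a small number $m$.

The VIM framework of Xie et al. [1] suggests a cheap way to do so. Its prediction is a sum $\sum_k f(x^k;\theta_k)W_k$, and the server owns the heads $W_k$. The *client summarization* procedure of [1] ranks clients by $\|W_k\|$, keeps the top ones, and retrains. It works well in their experiments, but it comes with no guarantee.

There is a reason for doubt. When many clients carry the same signal, weight decay can spread that signal across them, and each of their heads is then small. A head norm says nothing explicit about whether other clients could replace its owner. This leads to our question:

> *How close to the best subset of clients can one get by looking only at head norms?*

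A single ranking can be far from the best subset. Recomputing the ranking after each deletion can be optimal, and it then exploits redundancy that it never measures. Table I gives the rates.

**Table I.** Worst-case increase of the objective when $m$ of $M\ge 2m$ clients are kept and $d_j=(j+1)^{-\alpha}$. Entries are tight up to factors depending on $D$ and $\alpha$. The common factor $LR^D$ of Section III is omitted.

| Selection rule | $0\le\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| Rank by head norm once [1] | $m^{2-D}$ | $m^{2-D}$ | $m^{2-D}$ |
| Smallest head, one at a time | $m^{1-D-2\alpha}$ | $m^{-D}\log m$ | $m^{-D}$ |
| Smallest deletion cost, one at a time | $m^{1-D-2\alpha}$ | $m^{-D}$ | $m^{1-D-2\alpha}$ |
| Best subset | $m^{1-D-2\alpha}$ | $m^{-D}$ | $m^{1-D-2\alpha}$ |

Our contributions are as follows.

- We determine the worst-case cost of head-norm pruning for every depth and width sequence, with deletions in batches of fixed size (Theorem 1). The bound does not depend on $M$. It needs no incoherence, sparsity or convexity assumption.
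- For $D=2$, we determine the worst-case cost of every pruning schedule, and hence the best use of $r$ rounds (Theorem 2).
- We compare head norms with the best subset and locate the threshold $\alpha=1/2$ (Theorem 3).
- We deduce that backward elimination attains optimal nonlinear approximation rates with $\ell_1$-bounded coefficients (Corollary 1).

## II. Related Work

*a) Pruning.* Deleting small weights and refitting is the basis of recursive feature elimination [2] and iterative magnitude pruning [3]. Two ideas that we use are classical: a deletion has no first-order cost at a stationary point [4], and surviving weights can compensate for it [5]. Elesedy et al. [6] analyze magnitude pruning in linear models and prove support recovery under a nullspace condition.

The closest pruning guarantee we know is that of Ye et al. [7]. They prove an $O(1/m)$ excess loss for greedy *forward* selection, and $O(1/m^2)$ under an interior-point condition. They also give counterexamples for backward elimination with equal weights. We show that refitting lets backward elimination beat $1/m$ as soon as the widths decay polynomially.

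*b) Sparse approximation.* Maurey's argument [8] approximates a point in the convex hull of a bounded dictionary by $m$ atoms, with error $O(m^{-1/2})$. Siegel and Xu [9] found the optimal exponent for shallow ReLU networks. They also proved that the orthogonal greedy algorithm has error $O(m^{-1/2-\alpha})$ when the entropy numbers of the absolutely convex hull decay at that rate [10]; see also Li and Siegel [11].

That algorithm can produce arbitrarily large coefficients, and [10] asks for a greedy algorithm with the same rate and an $\ell_1$ bound. Corollary 1 supplies backward algorithms with both properties. They start from a finite subdictionary, so they do not settle the question for forward algorithms.

*c) Techniques.* The reduction of weight decay to a penalty on the product of layer norms is standard [12]. Lemma 3 combines the determinant argument for eluder dimension [13] with a comparison of Gram determinants and widths in the spirit of [14]. Its sum form, which loses no logarithm, is what makes Theorem 1 tight. Theorem 3 uses the usual count of ridge leverage scores [15].

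## III. Client Summarization in VIM

### A. Background

*a) Setup.* Client $k$ has a bias-free, fully connected network with $D-1\ge1$ layers $\theta_k$, followed by the head $W_k$. Activations are positively homogeneous and 1-Lipschitz, such as ReLU or the identity. Apart from biases, the fully connected models of [1] have $D=3$. Each client's features have mean squared norm at most 1.

Let $F_k$ be the logits that client $k$ contributes on the $N$ training samples. We regard $F_k$ as an element of the Hilbert space $\mathcal H$ with $\|F\|^2=\frac1N\sum_j\|F(j)\|_2^2$. With weight decay, the VIM objective is

$$
J=\mathcal L\Big(\sum_kF_k\Big)+\frac\beta D\sum_k\big(\|\theta_k\|_F^2+\|W_k\|_F^2\big),\qquad\beta>0. \tag{1}
$$

We assume only that $\mathcal L\ge0$ and that $\nabla\mathcal L$ is $L$-Lipschitz. This covers softmax cross-entropy and the squared loss.

*b) Gates.* Rescaling a client's layers by positive factors with product 1 preserves $F_k$. The penalty is then smallest when all $D$ layers have equal norm, and we call such a model *balanced*. In a balanced model,

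$$
F_k=w_k\phi_k,\qquad w_k=\|W_k\|_F^D,\qquad\|\phi_k\|\le1,
$$

where the *normalized output* $\phi_k$ is computed with every layer scaled to norm 1. A zero network is assigned $\phi_k=0$. Ranking the heads is the same as ranking the *gates* $w_k$. With the $\phi_k$ fixed, (1) becomes

$$
J(w)=\mathcal L\Big(\sum_kw_k\phi_k\Big)+\beta\sum_kw_k^{2/D},\qquad w\ge0. \tag{2}
$$

We call a model *stationary* if it is balanced and $\partial J/\partial w_k=0$ whenever $w_k>0$. Every local minimizer of (1) is stationary.

**Definition 1 (Widths).** Let $1\ge d_0\ge d_1\ge\dots>0$. A family in $\mathcal H$ has *widths at most* $(d_j)$ if, for each $j\ge0$, it lies within distance $d_j$ of some subspace of dimension at most $j$.

The normalized outputs always have widths at most $d_j\equiv1$. Faster decay expresses redundancy among the clients.

### B. Pruning with Head Norms

A *run* starts from a stationary model and repeats three steps until $m$ clients remain.

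**(1) *Select.*** Let $A$ consist of the remaining clients with the smallest gates. A schedule prescribes $|A|$, and ties are broken arbitrarily.

**(2) *Compensate.*** Solve the nonnegative least-squares problem

$$
\rho(A)=\min\Big\{\Big\|\sum_k(w'_k-w_k)\phi_k\Big\|:\ w'\ge0,\ \operatorname{supp}w'\subseteq\operatorname{supp}w\setminus A\Big\}. \tag{3}
$$

Let $w^\circ$ be a minimizer. We call $\rho(A)$ the *deletion cost* of $A$.

**(3) *Refit.*** Delete $A$. Move to any stationary gates on the survivors whose objective is at most $J(w^\circ)$.

Minimizing (2) exactly over the survivors is one way to perform steps 2 and 3 together. For $D=2$ and the squared loss, this is a nonnegative lasso. The server can carry out all three steps on cached logits, without further communication.

We say that a round *retrains* if step 3 may also change the $\phi_k$. The rule of [1] is a single round with $|A|=M-m$, followed by retraining.

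Throughout, $J_0$ is the initial objective and $\Delta$ is the final objective minus $J_0$. We assume that every model in the run has normalized outputs of widths at most $(d_j)$ and satisfies

$$
\sum_k\|W_k\|_F^2=\sum_kw_k^{2/D}\le R. \tag{4}
$$

Lemma 6 shows how to certify (4) from $J_0$ alone.

## IV. Analysis of Head-Norm Pruning

Our lower bounds use *exact instances*. These have the squared loss, linear local networks, one feature per client, and no ties among nonzero gates. Every model in the run is a global minimizer of (1) over the remaining clients, so retraining cannot help. For $D=2$ the instances exist for every $\beta>0$. For $D>2$ they exist for all sufficiently small $\beta$.

**Theorem 1.** *Let $b$ divide $m$ and $M$, and put*

$$
E=LR^D\,\frac{b^2}{m^D}\sum_{j<m/b}d_j^2 .
$$

**(A)** *A run that deletes $b$ clients per round has $\Delta\le264\,E$. It may retrain in any round that leaves $m,2m,4m,\dots$ survivors.*

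**(B)** *For every width sequence and $M\ge2m$, some exact instance has $\Delta\ge2^{-D-5}E$.*

**(C)** *A run that deletes all $M-m$ clients at once has $\Delta\le\frac12LR^Dm^{2-D}d_0^2$. For every width sequence and $M\ge2m$, some exact instance has $\Delta\ge2^{-D-5}LR^Dm^{2-D}d_0^2$.*

*Proof sketch.* Take $b=1$. The deleted gate $\tau$ is the smallest, so every survivor can move by $\pm\tau$ and stay nonnegative. The deletion cost is therefore at most $\tau$ times the distance from the deleted output to the set $\sum_l[-1,1]\,\phi_l$, where $l$ ranges over clients deleted later. A single such distance may be large. However, a determinant argument shows that $n$ consecutive squared distances sum to $O(\sum_{j<n}d_j^2)$, whatever the order of deletion. The full proof is in Appendix B.

*Remark.* The minimality of the deleted gate is used twice. It makes the deleted contribution small, and it gives every survivor room to compensate. The second use is why the rule benefits from redundancy.

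For $D=2$, part (C) shows that the worst case of a single ranking does not improve with $m$. The next theorem shows how many rankings are needed.

**Theorem 2.** *Let $D=2$ and $d_j\equiv1$. Consider a schedule with $M=t_0>t_1>\dots>t_r=m$ remaining clients. Put $p_i=1-t_i/t_{i-1}$ and $Q=\sum_ip_i^2$.*

**(A)** *Every run has $\Delta\le LR^2\min\{Q/2,1\}$, even if every round retrains.*

**(B)** *Some exact instance has $\Delta\ge LR^2\min\{Q,1\}/20$.*

**(C)** *For $M\ge2m$, the best schedule with at most $r$ rounds has worst-case cost*

$$
\Theta\Big(LR^2\min\Big\{1,\ \frac1m+\frac{\log^2(M/m)}r\Big\}\Big).
$$

*The geometric schedule attains this order.*

*Proof sketch.* Round $i$ deletes at most a fraction $p_i$ of the total gate mass. For the lower bound, we construct groups of nearly identical clients for which every refit restores almost equal gates, while the errors from different rounds are orthogonal. See Appendix C.

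## V. Comparison with the Best Subset

The *deletion-cost rule* changes step 1. It deletes the single client $k$ that minimizes $\rho(\{k\})$. This is a sign-constrained relative of the rule in [5], and it needs one least-squares problem per candidate.

**Theorem 3.**

**(A)** *The deletion-cost rule has $\Delta\le2^{D+1}LR^Dm^{1-D}d_{\lfloor m/8\rfloor}^2$, even if every round retrains.*

**(B)** *For every width sequence and $M\ge2m$, there is an exact instance in which every model on $m$ clients has objective at least $J_0+2^{-D-5}LR^Dm^{1-D}d_{2m}^2$.*

*Proof sketch.* Among the half of the clients with the smaller gates, one has ridge leverage at most $1/2$. The others can reproduce its contribution while each changes its own gate by at most 100%. See Appendix D.

Theorems 1 and 3 together give Table I. Their upper bounds use only the form (2), so they apply to any dictionary in a Hilbert space.

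**Corollary 1.** *Let $\phi_1,\dots,\phi_M$ lie in the unit ball of a Hilbert space, with widths at most $\min\{1,K(j+1)^{-\alpha}\}$. Let $f$ be within $m^{-1/2-\alpha}$ of some $\sum_ka_k\phi_k$ with $a\ge0$ and $\sum_ka_k\le1$. There is $\kappa=\kappa(K,\alpha)$ with the following property. Starting from all $M$ atoms, alternately solve*

$$
\min_{w\ge0}\ \tfrac12\Big\|f-\sum_kw_k\phi_k\Big\|^2+\kappa\,m^{-1-2\alpha}\sum_kw_k
$$

*and delete an atom with the smallest weight. If $\alpha<1/2$, the solution on the last $m$ atoms satisfies*

$$
\Big\|f-\sum_kw_k\phi_k\Big\|\le2\sqrt\kappa\,m^{-1/2-\alpha},\qquad\sum_kw_k\le2 .
$$

*With the deletion-cost rule, the same holds for every $\alpha\ge0$.*

*Remark.* (1) Siegel and Xu [9] prove that the ReLU neurons $\pm\max\{0,\omega\cdot x+c\}$, with $\|\omega\|=1$ and bounded $c$, have widths $O(j^{-3/(2p)})$ in $L^2$ of a bounded domain in $\mathbb R^p$. They also prove that $\frac12+\frac3{2p}$ is the best exponent for approximating their convex hull by $\ell_1$-bounded expansions. For $p\ge4$ we have $3/(2p)<1/2$, so deleting the smallest outer weight attains this exponent.

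(2) In a Hilbert space, the $j$-th width of a compact set is $O(\sqrt j\,\varepsilon_j)$, where $\varepsilon_j$ is the $j$-th entropy number of its absolutely convex hull [11]. The entropy hypothesis of [10] therefore implies our width hypothesis.

(3) The magnitude rule fails for $\alpha>1/2$, even with unit vectors. Take orthonormal $e,e_0,\dots,e_m$ and a small $\eta\in(0,1]$. Put

$$
\phi_0=e_0,\qquad\phi_k=\frac{e+\eta e_k}{\sqrt{1+\eta^2}}\quad(1\le k\le m),\qquad f=\frac{\phi_0}{4m}+\frac{\bar\phi}2,
$$

where $\bar\phi$ is the mean of $\phi_1,\dots,\phi_m$. For a penalty $0<\beta\le1/8$, the lasso gives $w_k=(\frac12-\beta/\|\bar\phi\|^2)/m\ge\frac1{4m}>w_0$. Thus $\phi_0$ is deleted and the error is at least $1/(4m)$. Yet all widths of index at least 2 are at most $\eta$.

## VI. Conclusions

Whether head norms identify the important clients depends on how they are used. In the worst case, a single ranking gains nothing from redundancy. Repeated ranking matches the rate of the best subset for widths $j^{-\alpha}$ with $\alpha<1/2$. For faster decay it saturates at $m^{-D}$, and ranking by deletion cost removes the saturation.

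## Appendix

- Appendix A proves the supporting lemmas.
- Appendices B and C prove Theorems 1 and 2.
- Appendix D proves Theorem 3 and Corollary 1.
- Appendix E discusses limitations.

### A. Supporting Lemmas

**Lemma 1.** *If $w$ is stationary, $w'\ge0$ and $\operatorname{supp}w'\subseteq\operatorname{supp}w$, then*

$$
J(w')\le J(w)+\frac L2\Big\|\sum_k(w'_k-w_k)\phi_k\Big\|^2 .
$$

*In particular, a round that deletes $A$ raises the objective by at most $\frac L2\rho(A)^2$.*

*Proof.* Bound $\mathcal L$ by its tangent plus the quadratic smoothness term. For $w_k>0$, bound the concave function $s\mapsto s^{2/D}$ on $[0,\infty)$ by its tangent at $w_k$. The linear terms sum to $\sum_{k:w_k>0}\partial_kJ(w)(w'_k-w_k)=0$. For the last claim, take $w'=w^\circ$. ∎

**Lemma 2.** *Let $v_1,\dots,v_q$ have Gram matrix $G$ with eigenvalues $\mu_1\ge\dots\ge\mu_q$, and let $\lambda>0$.*

*(i) If all $v_i$ are within distance $d$ of a subspace of dimension at most $j$, then $\sum_{i>j}\mu_i\le qd^2$.*

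*(ii) The vectors $\tilde v_i=(v_i/\sqrt\lambda,e_i)\in\mathcal H\oplus\mathbb R^q$ have Gram matrix $I+G/\lambda$. For $i\notin T$,*

$$
\operatorname{dist}\big(\tilde v_i,\operatorname{span}\{\tilde v_l\}_{l\in T}\big)^2=1+\min_c\Big\{\frac1\lambda\Big\|v_i-\sum_{l\in T}c_lv_l\Big\|^2+\|c\|_2^2\Big\}. \tag{5}
$$

*Proof.* The sum in (i) is the minimum of $\sum_i\operatorname{dist}(v_i,V)^2$ over subspaces $V$ of dimension at most $j$. For (ii), expand $\|\tilde v_i-\sum_lc_l\tilde v_l\|^2$. ∎

The next lemma is the main step. It allows an arbitrary ordering of the vectors.

**Lemma 3.** *Let $v_1,\dots,v_n$ have widths at most $(d_j)$, and put*

$$
\delta_i=\min_{|c_l|\le1}\Big\|v_i-\sum_{l>i}c_lv_l\Big\| .
$$

*Then $\sum_{i=1}^n\delta_i^2\le264\sum_{j<n}d_j^2$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the numbers $\delta_i^2$ in decreasing order. Fix $q$ with $\lambda_q>0$. Keep $q$ vectors with $\delta_i^2\ge\lambda_q$, in their original order, and apply Lemma 2 to them with $\lambda=\lambda_q$.

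Let $T$ be the set of kept indices after a kept index $i$. The expression minimized in (5) is at least 1. Indeed, either $\|c\|_2>1$, or all $|c_l|\le1$ and the first term is at least $\delta_i^2/\lambda_q$. A Gram determinant is the product of these successive squared distances, so

$$
\prod_{i=1}^q(1+\mu_i/\lambda_q)\ge2^q .
$$

Put $\omega_i=((i-\frac12)/q)^{3/2}$. The midpoint rule, applied to the convex function $x^{3/2}$ and the concave function $\log x$, gives

$$
\frac1q\sum_i\omega_i\le\frac25,\qquad\frac1q\sum_i\log\omega_i\ge-\frac32 .
$$

By the arithmetic–geometric mean inequality, $\frac1q\sum_i\omega_i(1+\mu_i/\lambda_q)\ge2e^{-3/2}$. Since $2e^{-3/2}-\frac25>\frac1{22}$, we obtain $\lambda_q\le\frac{22}q\sum_i\omega_i\mu_i$.

Lemma 2(i) with $j=\lfloor i/2\rfloor$ gives $\mu_i\le2q\,d_{\lfloor i/2\rfloor}^2/i$. Hence

$$
\lambda_q\le44\,q^{-3/2}\sum_{i\le q}\sqrt i\;d_{\lfloor i/2\rfloor}^2 .
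$$

This also holds when $\lambda_q=0$. Sum over $q\le n$ and use $\sum_{q\ge i}q^{-3/2}\le3/\sqrt i$. The total is at most $132\sum_{i\le n}d_{\lfloor i/2\rfloor}^2\le264\sum_{j<n}d_j^2$. ∎

The following two lemmas produce exact instances.

**Lemma 4.** *Let $\phi_1,\dots,\phi_M$ be linearly independent vectors of norm at most 1, and let $f$ lie in their span. Write the orthogonal projection of $f$ onto $\operatorname{span}\{\phi_k\}_{k\in S}$ as $f_S=\sum_{k\in S}w^S_k\phi_k$. There is a VIM instance with the following properties for every $S$ such that $w^S>0$.*

*For $D=2$ and any prescribed $\beta>0$, every global minimizer on $S$ has normalized outputs $\phi_k$ and gates $w^S$. Its objective is $\frac L2\|f-f_S\|^2$ plus a constant independent of $S$. For $D>2$, the same holds in the limit $\beta\to0$.*

*Proof.* Identify the span isometrically with $\mathcal H$, using $N=M$ samples and scalar outputs. Give client $k$ the single feature column $\phi_k$ and a linear network of width one. It can output $a_k\phi_k$ for any real $a_k$, at minimum penalty $\beta|a_k|^{2/D}$. Take $\mathcal L(F)=\frac L2\|F-y\|^2$.

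For $D=2$, choose $z$ with $\langle z,\phi_k\rangle=1$ for all $k$, and set $y=f+\beta z/L$. Up to a constant, the objective is

$$
\frac L2\Big\|\sum_ka_k\phi_k-f\Big\|^2+\beta\sum_k(|a_k|-a_k).
$$

Its unique minimizer on $S$ is $w^S$.

For $D>2$, set $y=f$. Comparing a minimizer $a$ on $S$ with $w^S$ gives

$$
\frac L2\Big\|\sum_{k\in S}(a_k-w_k^S)\phi_k\Big\|^2\le\beta\sum_{k\in S}(w^S_k)^{2/D}.
$$

By independence, $a\to w^S$ as $\beta\to0$, and the objective values converge as well. ∎

**Lemma 5.** *Partition the clients into groups $A$ with linearly independent centers $\psi_A$. Fix numbers $u_k>0$ and $\eta>0$, and write $u(A)=\sum_{k\in A}u_k$. Let the $e'_k$ be orthonormal and orthogonal to all centers. For $k\in A$, define*

$$
\phi_k=\psi_A+\eta\Big(e'_k-\sum_{l\in A}\frac{u_l}{u(A)}e'_l\Big).
$$

*Then $\|\phi_k-\psi_A\|\le2\eta$, $\sum_{k\in A}u_k\phi_k=u(A)\psi_A$, and the $\phi_k$ are linearly independent.*

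*Proof.* The first two claims are immediate. Suppose $\sum_ka_k\phi_k=0$. The component in the span of the centers forces $\sum_{k\in A}a_k=0$ for every group. What remains is $\eta\sum_ka_ke'_k=0$, so $a=0$. ∎

### B. Proof of Theorem 1

*1) Part (A).* Suppose round $i$ deletes $A_i$ and leaves $t_i$ survivors. Let $\tau_i$ be the largest gate in $A_i$ at that time. Every survivor has gate at least $\tau_i$, so (4) gives

$$
\tau_i^2\le(R/t_i)^D . \tag{6}
$$

For $k\in A_i$, let $\gamma_k\in[0,1]$ be its gate at deletion divided by $\tau_i$, with $\gamma_k=0$ if $\tau_i=0$. Put $v_i=\frac1b\sum_{k\in A_i}\gamma_k\phi_k$.

For $s\ge0$, let *phase $s$* consist of the rounds with $2^sm\le t_i<2^{s+1}m$. It has at most $2^sm/b$ rounds. Only its last round may retrain, so all its deletions involve the same vectors $\phi_k$. The $v_i$ of one phase lie in the absolutely convex hull of these vectors, and therefore have widths at most $(d_j)$. Define $\delta_i$ as in Lemma 3, separately within each phase.

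Fix a round $i$ with current gates $w$. Choose any $c_l\in[-1,1]$ for the later rounds $l$ of its phase, and set

$$
w'_k=\begin{cases}0,&k\in A_i,\\ w_k+\tau_ic_l\gamma_k,&k\in A_l\text{ for such an }l,\\ w_k,&\text{otherwise.}\end{cases}
$$

Every survivor has $w_k\ge\tau_i$, so $w'$ is feasible in (3). Moreover,

$$
\sum_k(w'_k-w_k)\phi_k=-b\tau_i\Big(v_i-\sum_lc_lv_l\Big).
$$

Thus $\rho(A_i)\le b\tau_i\delta_i$. Later rounds serve here only to exhibit a feasible point; the algorithm does not need to know them.

By Lemma 1 and (6), round $i$ raises the objective by at most

$$
\tfrac L2\,b^2(R/t_i)^D\delta_i^2 . \tag{7}
$$

By Lemma 3 and the monotonicity of $(d_j)$, the $\delta_i^2$ of phase $s$ sum to at most $264\cdot2^s\sum_{j<m/b}d_j^2$. Therefore

$$
\Delta\le132\,E\sum_{s\ge0}2^{s(1-D)}\le264\,E .
$$

*2) Part (B).* It suffices to treat $M=2m$. Additional clients can be given zero features, so that they have zero gates and are deleted first.

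Put $n=m/b$ and $\tau=(R/(2m))^{D/2}$. Form groups $A_0,\dots,A_{2n-1}$ of size $b$, with centers $\frac12d_je_j$ for orthonormal $e_j$. Choose distinct $u_k\in(\tau/2,\tau)$ that increase from each group to the next. Apply Lemma 5 with $\eta=d_{2m}/4$.

For $j\le2m$, every $\phi_k$ is within $d_j/2+2\eta\le d_j$ of the span of the centers with index below $j$. For larger $j$, one $j$-dimensional subspace contains all the $\phi_k$. So the width condition holds.

Let $f=\sum_ku_k\phi_k$. Different groups are orthogonal, so projecting $f$ onto a union of groups preserves the coefficients $u_k$. By Lemma 4, the run deletes $A_0,\dots,A_{n-1}$ in order. It satisfies (4), because $\sum_ku_k^{2/D}<R$. Its cost is

$$
\frac L2\sum_{j<n}u(A_j)^2\,\frac{d_j^2}4>\frac L{32}\,b^2\tau^2\sum_{j<n}d_j^2=2^{-D-5}E .
$$

The ordering of the gates, the bound (4) and the last inequality are all strict. For $D>2$ they therefore persist for all sufficiently small $\beta$.

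*3) Part (C).* Let $\tau$ be the largest deleted gate. Setting the deleted gates to zero is feasible in (3). By (4) and (6),

$$
\rho(A)\le d_0\sum_{k\in A}w_k\le d_0\,\tau^{1-2/D}R\le d_0R^{D/2}m^{1-D/2}.
$$

Lemma 1 gives the upper bound. The instance of part (B) with $b=m$, padded with zero clients, gives the lower bound. ∎

### C. Proof of Theorem 2

*1) Part (A).* For $D=2$, the gates sum to at most $R$. The smallest fraction $p_i$ of them sums to at most $p_iR$, so $\rho(A_i)\le p_iR$. Lemma 1 gives $\Delta\le LR^2Q/2$.

For the other bound, Lemma 1 with $w'=0$ gives $\mathcal L(0)\le J_0+LR^2/2$. Let $w$ and $F$ be the final gates and total output. Stationarity gives $\langle\nabla\mathcal L(F),F\rangle=-\beta\sum_kw_k$. By smoothness,

$$
\mathcal L(0)\ge\mathcal L(F)-\langle\nabla\mathcal L(F),F\rangle-\tfrac L2\|F\|^2\ge J_0+\Delta-\tfrac L2R^2 .
$$

Together these give $\Delta\le LR^2$.

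*2) Part (B).* Form groups $A_1,\dots,A_r$ with $|A_i|=t_{i-1}-t_i$, and a group $A_{r+1}$ of size $m$. Choose distinct $u_k$ close to 1 that increase from each group to the next. Put

$$
S_i=\bigcup_{l>i}A_l,\qquad\tilde p_i=\frac{u(A_i)}{u(S_{i-1})},\qquad\tilde Q=\sum_{i=1}^r\tilde p_i^2,\qquad\gamma^2=\frac1{4(1+\tilde Q)} .
$$

For orthonormal $e_0,\dots,e_r$, define

$$
g_i=\tfrac12e_0+\gamma\sum_{l=i+1}^r\tilde p_le_l\qquad(0\le i\le r).
$$

Take the centers $\psi_i=g_i+\gamma e_i$ for $1\le i\le r$, and $\psi_{r+1}=g_r$. They form a triangular system, so they are independent. They satisfy $\|\psi_i\|^2\le1/2$. Lemma 5 with $\eta=1/8$ gives independent vectors $\phi_k$ of norm less than 1.

We have $g_{i-1}=\tilde p_i\psi_i+(1-\tilde p_i)g_i$. Downward induction on $i$ then gives

$$
g_i=\sum_{k\in S_i}\frac{u_k}{u(S_i)}\,\phi_k .
$$

The difference $g_0-g_i$ lies in $\operatorname{span}\{e_1,\dots,e_i\}$, which is orthogonal to every $\phi_k$ with $k\in S_i$. Hence $f=Rg_0$ has projection $f_{S_i}=Rg_i$.

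By Lemma 4, the gates on $S_i$ are $Ru_k/u(S_i)$. They sum to $R$, and the smallest of them belong to $A_{i+1}$. The run therefore passes through $S_0,\dots,S_r$, and

$$
\Delta=\frac L2R^2\|g_0-g_r\|^2=\frac{LR^2\tilde Q}{8(1+\tilde Q)}\ge\frac{LR^2}{16}\min\{\tilde Q,1\}.
$$

As the $u_k$ tend to 1, $\tilde Q$ tends to $Q$. This proves (B).

*3) Part (C).* Let $\Lambda=\log(M/m)$. If some $p_i>1/2$, then $Q>1/4$.

Otherwise $p_i\ge\frac12\log(t_{i-1}/t_i)$ for all $i$, and the Cauchy–Schwarz inequality gives $Q\ge\Lambda^2/(4r)$. In the same case,

$$
p_i^2\ge\frac{t_{i-1}-t_i}{t_{i-1}^2}\ge\frac12\Big(\frac1{t_i}-\frac1{t_{i-1}}\Big),
$$

so $Q\ge1/(4m)$.

Conversely, take $t_i=\lceil Me^{-i\Lambda/r}\rceil$ and omit rounds that delete nothing. Then $p_i\le\Lambda/r+1/t_{i-1}$, so $Q\le2\Lambda^2/r+2/m$. Parts (A) and (B) complete the proof. ∎

### D. Proofs of Theorem 3 and Corollary 1

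*1) Theorem 3(A).* Suppose $t$ clients remain. By (4), the $q=\lceil t/2\rceil$ smallest gates are at most $\tau=(2R/t)^{D/2}$. Apply Lemma 2 to the corresponding vectors $v_k=w_k\phi_k$, with $j=\lfloor t/8\rfloor\le q/4$ and $\lambda=4\tau^2d_j^2$. Part (i) gives

$$
\operatorname{tr}(I+G/\lambda)^{-1}=q-\sum_i\frac{\mu_i}{\mu_i+\lambda}\ge q-j-\frac{q\tau^2d_j^2}\lambda\ge\frac q2 .
$$

So some diagonal entry of $(I+G/\lambda)^{-1}$, say the $k$-th, is at least $1/2$. Its reciprocal is the squared distance from $\tilde v_k$ to the span of the other lifted vectors. By (5), there is a vector $c$ with

$$
\|c\|_2\le1,\qquad\Big\|v_k-\sum_{l\ne k}c_lv_l\Big\|^2\le\lambda .
$$

Set $w'_k=0$, set $w'_l=(1+c_l)w_l$ for the other $q-1$ clients, and leave the rest unchanged. This is feasible in (3), so $\rho(\{k\})^2\le\lambda$. The client chosen by the rule has no larger deletion cost. By Lemma 1, the round raises the objective by at most

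$$
2L(2R/t)^Dd_{\lfloor t/8\rfloor}^2 . \tag{8}
$$

Sum over $t>m$ and use $\sum_{t>m}t^{-D}\le m^{1-D}$. ∎

*2) Theorem 3(B).* Use the instance of Theorem 1(B) with $b=1$. Its $2m$ nonzero outputs are orthogonal. Each has norm at least $d_{2m}/2$ and coefficient greater than $\frac12(R/(2m))^{D/2}$. Any set $S$ of $m$ clients omits at least $m$ of them, so

$$
\tfrac L2\|f-f_S\|^2>2^{-D-5}LR^Dm^{1-D}d_{2m}^2 .
$$

There are finitely many such sets, and Lemma 4 applies to each. ∎

*3) Certifying the norm bound.*

**Lemma 6.** *Let $B(R)$ be the upper bound of Theorem 1(A) or Theorem 3(A). If $J_0+B(R)\le\beta R$, then (4) holds throughout the corresponding run.*

*Proof.* Since $\mathcal L\ge0$, every model with $J\le\beta R$ satisfies (4). This includes the initial model. The estimates (7) and (8) use (4) only for the model at the start of that round. They are nonnegative, and they sum to at most $B(R)$ whether or not (4) holds later. By induction over the rounds, every model has $J\le J_0+B(R)\le\beta R$. ∎

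*4) Corollary 1.* Here $D=2$, $L=1$ and $\beta=\kappa m^{-1-2\alpha}$. Use Theorem 1(A) with $b=1$ for the magnitude rule, and Theorem 3(A) for the deletion-cost rule. In the stated ranges of $\alpha$, both give $B(2)\le Cm^{-1-2\alpha}$ with $C=C(K,\alpha)$.

Comparison with the weights $a$ gives $J_0\le\frac12m^{-1-2\alpha}+\beta$. Choose $\kappa=C+\frac12$, so that $J_0+B(2)\le2\beta$. Lemma 6 applies with $R=2$, and the final objective is at most $2\beta$. Its two nonnegative terms give the two claimed inequalities. ∎

### E. Discussion

*Limitations.* The results concern the regularized training objective at stationary models, and we report no experiments. The lower bounds are worst-case statements, so they do not conflict with the empirical findings of [1]. For $D>2$, sharpness is established only for small $\beta$.

Theorem 1(A) permits retraining each time the number of clients halves. We do not know whether its dependence on the widths survives retraining after every deletion. Theorems 2 and 3 have no such restriction.
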